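# A STEIN TYPE THRESHOLD FOR MULTIVARIATE HODGES–LEHMANN ESTIMATES

Claude

*Autonomous unpublished manuscript*

Chaudhuri (1992) observed that the median of a normal sample can be improved by appending a coordinate of pure noise with the same variance and computing the bivariate spatial median. We ask when such gains survive if the scales are unknown and unequal, and we find sharp thresholds for spatial Hodges–Lehmann estimates of every fixed order. At every elliptical distribution with a bounded density, the spatial estimate has smaller asymptotic variance than the univariate estimate in every direction, provided that the scatter matrix has effective rank at least 3. In dimensions $d\ge4$, the constant 3 cannot be lowered for any order or any radial distribution. For $p$-variate normal data, appending $k$ independent standard normal coordinates improves the estimate for every covariance matrix if and only if $k\ge p+2$. We also obtain a dimension free bound on the asymptotic covariance at normal distributions in terms of the effective rank.

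*Key words and phrases.* Spatial median, Hodges–Lehmann estimate, Stein phenomenon, effective rank, elliptical distribution, positive definite kernel.

## 1. Introduction.

The $m$th order Hodges–Lehmann estimate of Chaudhuri (1992) is the spatial median of all averages of $m$ observations. Extending an observation of Brown (1983) for $m=1$, Chaudhuri proved that at the standard normal distribution on $R^d$ the asymptotic variance of each of its coordinates decreases with $d$. He compared this with the Stein phenomenon, as Bai, Chen, Miao and Rao (1990) had done for linear models, and stressed that it starts at $d=2$. In his Remark 6 he pointed out a curious consequence, whose implications he left open: one can improve the median of unit variance normal data by pairing each observation with an artificial standard normal variable.

In that example the noise is matched to the scale of the data. Without such matching the gain can become an arbitrarily large loss, since the efficiency of the bivariate spatial median along the minor axis of a normal distribution tends to 0 as the distribution flattens. Is there an amount of noise that is certain to help, whatever the covariance matrix of the data? More generally, how far from spherical can a distribution be while joint estimation still beats separate estimation in every direction?

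Earlier efficiency comparisons are of a different kind. Möttönen, Oja and Tienari (1997) computed efficiencies of spatial sign and rank methods relative to Hotelling's test. Grübel (1996) showed that, under spherical symmetry, the spatial median has the same asymptotic covariance as the average of the coordinatewise medians over all rotations, which explains the gain in that case. Minsker and Strawn (2023) studied dimension free properties of the spatial median for use in mean estimation. The closest work is that of Magyar and Tyler (2011). They showed that the spatial median is most efficient at the spherical members of an elliptical family and is otherwise dominated by an affine equivariant version. Möttönen, Nordhausen, Oja and Radojicic (2023, Section 4) expected the same for $m=2$ but left it open. These last statements bound the variance from below, whereas our questions call for bounds from above.

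We will see that the questions have answers that do not depend on $m$, and that the number 3 of the classical Stein phenomenon reappears in them. The main tool is a formula expressing the asymptotic variance along a principal axis as the energy of a probability measure on the unit sphere of $R^{d+2}$. The formula also extends the lower bound of Magyar and Tyler to every $m$.

## 2. Notation and definitions.

Fix $m\ge1$. For observations $X_1,\dots,X_n$ in $R^d$, the estimate $\hat\theta_n^{(m)}$ minimizes $\sum_\alpha|\bar X_\alpha-\theta|$. Here $\alpha$ runs over the subsets of $\{1,\dots,n\}$ of size $m$ and $\bar X_\alpha=m^{-1}\sum_{i\in\alpha}X_i$. Write $U(x)=x/|x|$, with $U(0)=0$, and $\bar X_m=m^{-1}(X_1+\dots+X_m)$.

Suppose that $d\ge2$ and that the $X_i$ are i.i.d. with a bounded density symmetric about 0. By Corollary 3.3 and Lemma 5.3 of Chaudhuri (1992), $\sqrt n\,\hat\theta_n^{(m)}$ is asymptotically normal with mean 0 and covariance matrix
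$$V=m^2D_1^{-1}D_2D_1^{-1},\tag{1}$$
where $D_1$ is the Jacobian matrix of $y\mapsto EU(\bar X_m+y)$ at 0 and $D_2$ is the covariance matrix of $E\{U(\bar X_m)\mid X_1\}$.

We will take $X_i=\Sigma^{1/2}Z_i$ with spherically symmetric $Z_i$, and write $V_m(\Sigma)$ for (1). The eigenvalues of $\Sigma$ are $\lambda_1\ge\dots\ge\lambda_d>0$, and its *effective rank* is
$$r(\Sigma)=\operatorname{tr}\Sigma/\lambda_1 .$$
By orthogonal equivariance, $V_m(\Sigma)$ is diagonal in any orthonormal eigenbasis of $\Sigma$. We denote the entry corresponding to $\lambda_j$ by $V_j$, and define $\kappa_m^2$ by $V_m(I_d)=\kappa_m^2I_d$. For symmetric matrices, $A<B$ (or $A\le B$) means that $B-A$ is positive definite (or nonnegative definite).

Let $Y_i$ be the first coordinate of $Z_i$, and let $F$ be the distribution function of $Y_1+\dots+Y_m$. The vector $Z_1+\dots+Z_m$ is spherical with a bounded density, so the reciprocal of its length is integrable. Conditioning on this length shows that $|F(x)-1/2|\le C|x|$ and that $g_0=F'(0)$ exists and is positive. Put
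$$\phi(x)=\frac{E\operatorname{sign}(x+Y_2+\dots+Y_m)}{2g_0},\qquad \tau_m^2=E\phi(Y_1)^2 .$$
For $a\ne0$, the univariate $m$th order estimate computed from $a^TX_1,\dots,a^TX_n$ is a $U$-quantile, and its asymptotic variance is $\tau_m^2a^T\Sigma a$ [see Serfling (1984)]. Thus the inequality $V_m(\Sigma)<\tau_m^2\Sigma$ says that $a^T\hat\theta_n^{(m)}$ beats the univariate estimate for every $a\neq0$.

Finally, with $(x)_q=x(x+1)\cdots(x+q-1)$, define for real $x\ge-1$
$$\sigma^2(x,m)=\sum_{q=0}^\infty\frac{(1/2)_q^2}{q!\,(1+x/2)_q}\,m^{-2q}.$$
This is decreasing in $x$, and it is infinite only when $m=1$ and $x\le0$. For normal data, $\kappa_m^2=\sigma^2(d,m)$ and $\tau_m^2=\sigma^2(1,m)=m\sin^{-1}(1/m)$. These agree with the expressions in Chaudhuri's Remark 3 by Euler's transformation of the hypergeometric series. For univariate normal data with variance $\lambda$ we set $V_m(\lambda)=\sigma^2(1,m)\lambda$.

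## 3. Main results.

The order $m\ge1$ is arbitrary throughout. By translation equivariance, all locations are taken to be 0.

**ASSUMPTION 3.1.** $X_i=\Sigma^{1/2}Z_i$, where $\Sigma$ is a positive definite $d\times d$ matrix, $d\ge2$, and the $Z_i$ are i.i.d. and spherically symmetric with a bounded density.

**THEOREM 3.2.** *Let Assumption 3.1 hold.*

(a) *If $\operatorname{tr}\Sigma+2\lambda_j\ge3\lambda_1$, then $V_j<\tau_m^2\lambda_j$. In particular,*
$$r(\Sigma)\ge3\quad\text{implies}\quad V_m(\Sigma)<\tau_m^2\Sigma .$$

(b) *Let $d\ge4$ and $c<3$. For every $m$ and every such distribution of $Z_1$, there is a $\Sigma$ with $r(\Sigma)>c$ and $V_d>\tau_m^2\lambda_d$.*

(c) *If $\Sigma$ is not a multiple of $I_d$, then $V_m(\Sigma)>\kappa_m^2\Sigma$.*

For normal data the gain can be quantified. In every direction, the estimate does at least as well as it would for spherical data of dimension $r(\Sigma)-2$.

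**THEOREM 3.3.** *For nonsingular normal data in dimension $d\ge2$,*
$$\sigma^2(d,m)\,\Sigma\le V_m(\Sigma)\le\sigma^2\big(r(\Sigma)-2,m\big)\,\Sigma .$$
*If $\Sigma$ has $k$ eigenvalues equal to 1 and $d-k$ equal to $\varepsilon$, where $1\le k<d$, then $V_d/\lambda_d\to\sigma^2(k-2,m)$ as $\varepsilon\to0$. So the upper bound is attained in the limit at these integer values of the effective rank.*

We now turn to the effect of noise. Let $X_1,\dots,X_n$ be a sample from $N_p(0,\Sigma)$, $p\ge1$. Append to each observation an independent $N_k(0,\Gamma)$ vector, where $k\ge1$ and both matrices are positive definite. Compute the $m$th order estimate in $R^{p+k}$ and keep its first $p$ coordinates. Denote their asymptotic covariance matrix by $V_m(\Sigma\mid\Gamma)$.

**THEOREM 3.4.** (a) *If $r(\Gamma)\ge p+2$, then $V_m(\Sigma\mid\Gamma)<V_m(\Sigma)$ for every $\Sigma$.*

(b) *If $k\le p+2$ and $r(\Gamma)<p+2$, then $V_m(\varepsilon I_p\mid\Gamma)>V_m(\varepsilon I_p)$ for all sufficiently small $\varepsilon>0$. In particular, the constant $p+2$ in* (a) *cannot be lowered.*

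Taking $\Gamma=I_k$ gives the following.

**COROLLARY 3.5.** *Appending $k$ independent standard normal coordinates reduces the asymptotic covariance of the $m$th order estimate of a $p$-variate normal mean, for every positive definite covariance matrix, if and only if $k\ge p+2$.*

## 4. Remarks and discussion.

**REMARK 1.** Consider Chaudhuri's example, where $p=1$, with $k$ standard normal noise coordinates. By Theorem 3.3, as the variance of the data tends to 0, the asymptotic variance relative to that of the sample mean tends to $\sigma^2(k-2,m)$. The first few values are as follows.

| | no noise | $k=1$ | $k=2$ | $k=3$ | $k=4$ |
|---|---|---|---|---|---|
| $m=1$ | $\pi/2$ | $\infty$ | $\infty$ | $\pi/2$ | $4/\pi$ |
| $m=2$ | $\pi/3\approx1.047$ | 1.155 | 1.073 | $\pi/3$ | 1.035 |

With three noise coordinates there is a strict gain at every scale, and the estimate breaks exactly even in the limit.

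**REMARK 2.** Chaudhuri's Remark 4 notes a resemblance between the integrability of powers of $1/|x|$ and the role of superharmonic functions in shrinkage estimation [see Stein (1981)]. Theorem 3.2 gives a closer link. With $Q(z)=z^T\Sigma z$,
$$\Delta Q^{-1/2}=Q^{-5/2}\{3z^T\Sigma^2z-(\operatorname{tr}\Sigma)\,z^T\Sigma z\}.$$
So $r(\Sigma)\ge3$ is precisely the condition for $|\Sigma^{1/2}z|^{-1}$ to be superharmonic. It may be compared with Bock's (1975) condition $r(\Sigma)>2$ for spherically symmetric shrinkage to improve on the usual estimate of a normal mean.

**REMARK 3.** The first condition in Theorem 3.2(a) always holds for $j=1$. Hence joint estimation always helps along the leading principal axis. For $d=2$ it helps in all directions if $\lambda_2\ge2\lambda_1/3$. For normal data with $r(\Sigma)\ge p+2$, the two bounds in Theorem 3.3 give
$$BV_m(\Sigma)B^T\le\sigma^2(p,m)B\Sigma B^T\le V_m(B\Sigma B^T)$$
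for every $p\times d$ matrix $B$ of rank $p$. In that case, estimating and then projecting is never worse than projecting and then estimating.

**REMARK 4.** Under Assumption 3.1, the transformation–retransformation version of $\hat\theta_n^{(2)}$ based on a $\sqrt n$-consistent affine equivariant shape estimate has asymptotic covariance $\kappa_2^2\Sigma$. This follows from Theorem 7 of Möttönen, Nordhausen, Oja and Radojicic (2023) and affine equivariance. Theorem 3.2(c) therefore confirms their expectation that it is more efficient than $\hat\theta_n^{(2)}$ at nonspherical elliptical distributions.

**REMARK 5.** Our conditions are the best possible ones in terms of effective rank, but we do not claim that they are necessary for an individual matrix. Ellipticity cannot simply be dropped from Theorem 3.2(a): with independent double exponential coordinates, the coordinatewise median is already efficient. Theorems 3.3 and 3.4 are proved only for normal distributions, and all comparisons concern the limit $n\to\infty$ with $m$ and the dimension fixed.

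## 5. Proofs of the results stated in Section 3.

Let $\mathbb S^{N-1}$ be the unit sphere in $R^N$, $N\ge2$. Let $P_{l,N}$ be the associated Gegenbauer polynomial of degree $l$, normalized by $P_{l,N}(1)=1$. It has the parity of $l$. Part (i) below is due to Schoenberg (1942). Parts (ii) and (iii) are classical [see Müller (1966)].

**FACT 5.1.** (i) If $K$ is continuous on $[-1,1]$ and $K(u^Tv)$ is a nonnegative definite kernel on $\mathbb S^{N-1}$, then $K=\sum_lb_lP_{l,N}$ uniformly, with $b_l\ge0$ and $\sum_l b_l=K(1)$.

(ii) $P_{l,N}(u^Tv)$ is a positive multiple of $\sum_af_a(u)f_a(v)$, where the $f_a$ form an orthonormal basis of the real spherical harmonics of degree $l$.

(iii) For $l\ge1$, $P_{l,N}'$ is a positive multiple of $P_{l-1,N+2}$.

By a *list* we mean a vector $\Lambda=(\lambda_1,\dots,\lambda_N)$ of nonnegative numbers, at least two of which are positive. Let $\xi$ be standard normal in $R^N$, and put $G=(\sqrt{\lambda_i}\,\xi_i)_{i\le N}$ and $R(\Lambda)=E|G|^{-1}<\infty$. Define a probability measure $\mu_\Lambda$ on $\mathbb S^{N-1}$ by
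$$\int f\,d\mu_\Lambda=\frac{E\{f(U(G))/|G|\}}{R(\Lambda)} .$$
It does not change when $\Lambda$ is rescaled. If all entries are positive, its density is proportional to $(\sum u_i^2/\lambda_i)^{-(N-1)/2}$. We also attach to $\Lambda$ a positive random variable $S$ with density
$$\pi_\Lambda(s)\propto s^{-1/2}L_\Lambda(s),\qquad L_\Lambda(s)=\prod_i(1+s\lambda_i)^{-1/2},$$
and we put $\beta_i=S\lambda_i/(1+S\lambda_i)$. We will use the identity
$$|x|^{-2q-1}=\frac1{2^{q+1/2}\Gamma(q+1/2)}\int_0^\infty s^{q-1/2}e^{-s|x|^2/2}\,ds,\qquad q=0,1,\dots.\tag{2}$$
One-dimensional integrals similar to those in the next lemma were used for the spatial sign covariance matrix by Dürre, Tyler and Vogel (2016).

**LEMMA 5.2.** *For $a\in\mathbb C^N$, integers $q\ge0$ and positive numbers $c_1,\dots,c_N$,*
$$\int(a^Tu)^{2q}\,\mu_\Lambda(du)=E\Big(\sum_ia_i^2\beta_i\Big)^q,\tag{3}$$
$$\Phi_\Lambda(c):=\int\Big(\sum_ic_iu_i^2\Big)^{-1/2}\mu_\Lambda(du)=E\prod_i\{1+(c_i-1)\beta_i\}^{-1/2}.\tag{4}$$
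*If the entries of $\Lambda$ are not all equal, then for every $q\ge1$ some spherical harmonic of degree $2q$ has a nonzero integral under $\mu_\Lambda$.*

PROOF. For real $a$,
$$E\{(a^TG)^{2q}e^{-s|G|^2/2}\}=2^q(1/2)_q\,L_\Lambda(s)\Big(\sum_i\frac{a_i^2\lambda_i}{1+s\lambda_i}\Big)^q.$$
Together with (2), this gives $R(\Lambda)=(2\pi)^{-1/2}\int_0^\infty s^{-1/2}L_\Lambda(s)\,ds$ and (3). As a polynomial identity, (3) extends to complex $a$.

The integral in (4) equals $R(c_1\lambda_1,\dots,c_N\lambda_N)/R(\Lambda)$. Since $(1+Sc_i\lambda_i)/(1+S\lambda_i)=1+(c_i-1)\beta_i$, (4) follows.

If $\lambda_i>\lambda_j$, then by (3) the harmonic polynomial $\operatorname{Re}(u_i+\sqrt{-1}\,u_j)^{2q}$ has integral $E(\beta_i-\beta_j)^q>0$. □

**LEMMA 5.3.** *Let $\gamma_1,\dots,\gamma_k>0$. As $\varepsilon\to0$, the measure $\mu_{(\gamma_1,\dots,\gamma_k,\varepsilon,\dots,\varepsilon)}$ converges weakly to $\mu_{(\gamma_1,\dots,\gamma_k,0,\dots,0)}$ if $k\ge2$, and to the uniform distribution on $\{\pm(1,0,\dots,0)\}$ if $k=1$.*

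PROOF. For $k\ge2$, use dominated convergence. For $k=1$, the normalizing constant $R$ tends to $\infty$ by monotone convergence. On the other hand, $\int_{-\infty}^\infty a^2(x^2+a^2)^{-3/2}dx=2$ for every $a>0$. Conditioning on $G_2,\dots,G_N$ therefore gives
$$E\{(|G|^2-G_1^2)/|G|^3\}\le2(2\pi\gamma_1)^{-1/2}.$$
Hence $\int(1-u_1^2)\,d\mu\to0$, and the assertion follows by symmetry. □

Under Assumption 3.1, define $K$ on $[-1,1]$ by
$$K(u^Tv)=E\{\phi(u^TZ_1)\phi(v^TZ_1)\},\qquad u,v\in\mathbb S^{d-1}.$$
Since $\phi$ is odd, bounded and continuous off the origin, $K$ is odd and continuous. By Fact 5.1(i),
$$K=\sum_{l\text{ odd}}b_lP_{l,d},\qquad b_l\ge0,\qquad\sum_lb_l=\tau_m^2 .$$
For a probability measure $\nu$ on $\mathbb S^{d+1}$ and for a list $\Lambda$ of any length, put
$$\mathcal E_l(\nu)=\iint P_{l,d}'(u^Tv)\,\nu(du)\nu(dv),\qquad W(\Lambda)=\iint\frac{\mu_\Lambda(du)\mu_\Lambda(dv)}{\{1-m^{-2}(u^Tv)^2\}^{1/2}} .$$

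**PROPOSITION 5.4.** *Let Assumption 3.1 hold, and let $\Lambda_j=(\lambda_1,\dots,\lambda_d,\lambda_j,\lambda_j)$. Then*
$$V_j/\lambda_j=\sum_{l\text{ odd}}b_l\,\mathcal E_l(\mu_{\Lambda_j}).\tag{5}$$
*For normal data, $V_j/\lambda_j=W(\Lambda_j)$.*

PROOF. Take $\Sigma$ diagonal. Let $\xi,\eta$ be independent standard normal vectors in $R^d$. Put $G=\Sigma^{1/2}\xi$, $H=\Sigma^{1/2}\eta$, $u=U(G)$ and $v=U(H)$. In the spirit of Grübel (1996), we write the spatial sign as an average of univariate signs:
$$U(x)=c\,E\{\xi\operatorname{sign}(\xi^Tx)\},\qquad c=\sqrt{\pi/2}.$$
Since $\xi^T\Sigma^{1/2}z=|G|\,u^Tz$, spherical symmetry yields
$$E\{U(\bar X_m)\mid Z_1=z\}=2cg_0\,E\{\xi\,\phi(u^Tz)\},$$
$$EU(\bar X_m+y)=c\,E\big[\xi\{2F(m\xi^Ty/|G|)-1\}\big].$$
The first identity gives $D_2=(2cg_0)^2E\{\xi\eta^TK(u^Tv)\}$. The second gives $D_1=2cg_0m\,E\{\xi\xi^T/|G|\}$ by dominated convergence. Changing the signs of $\xi_i$ and $\eta_i$ together shows that both matrices are diagonal. So
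$$V_j=\frac{E\{\xi_j\eta_jK(u^Tv)\}}{[E\{\xi_j^2/|G|\}]^2}.\tag{6}$$
Since $E\{\xi_j^2e^{-s|G|^2/2}\}=L_{\Lambda_j}(s)$, (2) shows that the denominator is $R(\Lambda_j)^2$.

For the numerator, let $\tilde G,\tilde H$ be independent centered normal vectors in $R^{d+2}$ with covariance $\operatorname{diag}(\Lambda_j)$. For $s,t>0$ and $|z|<1/\lambda_1$, put $A_i=(1+s\lambda_i)(1+t\lambda_i)-z^2\lambda_i^2$. Integrating one pair of coordinates at a time gives
$$E\big\{\xi_j\eta_j\,e^{zG^TH-s|G|^2/2-t|H|^2/2}\big\}=\frac{z\lambda_j}{A_j}\prod_{i=1}^dA_i^{-1/2}=z\lambda_j\,E\,e^{z\tilde G^T\tilde H-s|\tilde G|^2/2-t|\tilde H|^2/2}.$$
Compare the coefficients of $z^{2q+1}$, multiply by $(st)^{q-1/2}$, and integrate over $s$ and $t$ using (2). Fubini's theorem applies because $|u^Tv|\le1$ and $R(\Lambda_j)<\infty$. The result is
$$E\{\xi_j\eta_j(u^Tv)^{2q+1}\}=\lambda_j(2q+1)\,E\frac{(\tilde G^T\tilde H)^{2q}}{(|\tilde G||\tilde H|)^{2q+1}} .$$
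Thus, for every odd polynomial $f$,
$$E\{\xi_j\eta_jf(u^Tv)\}=\lambda_jR(\Lambda_j)^2\iint f'(x^Ty)\,\mu_{\Lambda_j}(dx)\mu_{\Lambda_j}(dy).\tag{7}$$
Substituting the uniformly convergent expansion of $K$ in (6) proves (5).

For normal data, $g_0=(2\pi m)^{-1/2}$, and the arcsine formula for the correlation of the signs of two normal variables gives $K(t)=m\sin^{-1}(t/m)$. Its power series has nonnegative coefficients and converges uniformly on $[-1,1]$. Applying (7) term by term and using monotone convergence gives $V_j/\lambda_j=W(\Lambda_j)$. □

The next lemma is needed only to make the inequalities strict.

**LEMMA 5.5.** *Under Assumption 3.1, $b_l>0$ for some $l\ge3$.*

PROOF. For $m=1$, $K(t)$ is a positive multiple of $\sin^{-1}t$, which is not linear. Let $m\ge2$, so that $\phi$ is continuous, and suppose that $K(t)=b_1t$. With $e_1,\dots,e_d$ the standard basis, expanding the square gives
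$$E\Big\{\phi(u^TZ_1)-\sum_iu_i\phi(e_i^TZ_1)\Big\}^2=0$$
for each unit vector $u$. By continuity, almost surely $\phi(u^TZ_1)$ is a linear function of $u$, and so $\phi$ is linear on $[-|Z_1|,|Z_1|]$. As $\phi$ is bounded and not identically 0, $|Z_1|$ must be bounded. Rescale so that its essential supremum is 1.

Let $f_k$ be the density of $Y_1+\dots+Y_k$, and let $\chi$ be the real characteristic function of $Y_1$. We have shown that $f_{m-1}$ is constant on $(-1,1)$. Since $Z_1$ has a bounded density on the unit ball, $f_1(x)\le C(1-|x|)^{1/2}$ on $[-1,1]$. This is already a contradiction if $m=2$.

Plancherel's theorem, applied to the first two coordinates of $Z_1$, gives $\int|t|\chi(t)^2dt<\infty$. So for $k\ge2$, $f_k$ is Lipschitz and
$$f_k(0)-f_k(\delta)=\frac1{2\pi}\int(1-\cos t\delta)\chi(t)^k\,dt.\tag{8}$$
If $m\ge3$ is odd, (8) with $k=m-1$ is positive for $\delta\neq0$, a contradiction. If $m\ge4$ is even, then as $\delta\downarrow0$,
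$$f_m(0)-f_m(\delta)=\int_{1-\delta}^1f_1(x)\{f_{m-1}(x)-f_{m-1}(x+\delta)\}\,dx=O(\delta^{5/2}).$$
But (8) and Fatou's lemma give $\liminf\delta^{-2}\{f_m(0)-f_m(\delta)\}>0$, again a contradiction. □

For a three-dimensional subspace $T$ of $R^N$, let $\nu_T$ be the uniform distribution on $T\cap\mathbb S^{N-1}$. Mixtures of uniform distributions on great subspheres, and their behavior under linear maps, are familiar from the theory of generalized intersection bodies [Grinberg and Zhang (1999), Milman (2006)]. The following lemma is the source of the constant 3.

**LEMMA 5.6.** *Let $\Lambda$ have $N\ge4$ entries, all positive, with $\sum_i\lambda_i\ge3\max_i\lambda_i$. Then $\mu_\Lambda=\int\nu_T\,\omega(dT)$ for a probability measure $\omega$ whose support is the set of all three-dimensional subspaces.*

PROOF. The vector $3\Lambda/\sum_i\lambda_i$ lies in the polytope $\{x\in[0,1]^N:\sum x_i=3\}$, whose extreme points are the indicators of three-element sets $J$. Hence $|G|^2=\sum_Jc_J|\xi_J|^2$ with $c_J\ge0$, where $\xi_J=(\xi_i)_{i\in J}$. For $f\ge0$,
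$$E\frac{f(U(G))}{|G|}=\sum_Jc_J\,E\frac{|\xi_J|^2f(U(G))}{|G|^3}.$$
It suffices to treat $J=\{1,2,3\}$. Take independent $\varrho$, $e$ and $M$, where $\varrho^2$ is $\chi^2_3$, $e$ is uniform on $\mathbb S^2$, and $M$ is an $(N-3)\times3$ matrix of independent standard normal variables. Given $(\varrho,e)$, the vector $Me$ is standard normal. So we may take $\xi=(\varrho e,Me)$, and then
$$G=Be,\qquad B=\operatorname{diag}(\Lambda)^{1/2}\begin{pmatrix}\varrho I_3\\M\end{pmatrix}.$$
Let $T$ be the range of $B$. Evaluate the integral of $f(U(Bx))$ over $\{x\in R^3:|Bx|\le1\}$ in two ways, by polar coordinates and by the substitution $y=Bx$. This gives
$$E\{f(U(Be))\,|Be|^{-3}\mid\varrho,M\}=\det(B^TB)^{-1/2}\int f\,d\nu_T .$$
Multiplying by $\varrho^2$ and taking expectations yields the mixture, and $f=1$ shows that the mixing measure has total mass 1 after division by $R(\Lambda)$.

Finally, $T$ is the image under $\operatorname{diag}(\Lambda)^{1/2}$ of the graph of $M/\varrho$. This matrix has a positive density, and graphs are dense among three-dimensional subspaces. The weights $\varrho^2\det(B^TB)^{-1/2}$ are positive, so $\omega$ has full support. □

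**PROOF OF THEOREM 3.2.** By Fact 5.1(ii) and (iii), $P_{l,d}'(u^Tv)=y_l(u)^Ty_l(v)$ on $\mathbb S^{d+1}$, where the coordinates of $y_l$ form a basis of the spherical harmonics of degree $l-1$. Thus
$$\mathcal E_l(\nu)=\Big|\int y_l\,d\nu\Big|^2,\qquad\mathcal E_1(\nu)=1.\tag{9}$$

(a) If $u$ and $v$ are independent with distribution $\nu_T$, then $u^Tv$ is uniform on $[-1,1]$. Hence, for odd $l$,
$$\mathcal E_l(\nu_T)=\frac12\int_{-1}^1P_{l,d}'(t)\,dt=1.\tag{10}$$
So $\int y_l\,d\nu_T$ is a unit vector, and it depends continuously on $T$. For $l\ge3$ it is not constant, because its average over a uniformly distributed $T$ is the uniform integral of $y_l$, which is 0.

The hypothesis says that $\Lambda_j$ satisfies the condition of Lemma 5.6. Therefore $\int y_l\,d\mu_{\Lambda_j}$ is an average of these unit vectors under a measure of full support. It follows that $\mathcal E_l(\mu_{\Lambda_j})<1$ for all odd $l\ge3$. Now (5) and Lemma 5.5 give $V_j/\lambda_j<\sum b_l=\tau_m^2$.

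(b) Choose $0<\delta<1$ with $3-\delta>c$, and let $\Sigma=\operatorname{diag}(1,1,1-\delta,\varepsilon,\dots,\varepsilon)$ with $\varepsilon<1-\delta$. Then $r(\Sigma)>c$. By Lemma 5.3, (5) and Fatou's lemma,
$$\liminf_{\varepsilon\to0}V_d/\lambda_d\ge\sum_lb_l\,\mathcal E_l(\mu),$$
where $\mu=\mu_{(1,1,1-\delta)}$ is placed on a great subsphere $\mathbb S^2$. The kernel $P_{l,d}'(u^Tv)$ is nonnegative definite on $\mathbb S^2$, so $P_{l,d}'=\sum_{i\le l-1}a_iP_{i,3}$ with $a_i\ge0$. Here $a_0=1$ by (10), and $a_{l-1}>0$ since the degree is $l-1$. By Fact 5.1(ii) and the last assertion of Lemma 5.2, $\mathcal E_l(\mu)>1$ for odd $l\ge3$. By Lemma 5.5, the lower limit above exceeds $\tau_m^2$.

(c) If $\Sigma=I_d$, then $\mu_{\Lambda_j}$ is uniform, and (5) and (9) give $\kappa_m^2=b_1$. If $\Sigma$ is not a multiple of $I_d$, Lemma 5.2 gives $\mathcal E_l(\mu_{\Lambda_j})>0$ for all odd $l\ge3$ and all $j$. Hence $V_j/\lambda_j>b_1$ by Lemma 5.5. □

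For the normal case, we need a version of $W$ with two arguments. For lists $\Lambda,\Lambda'$ of the same length, let $W(\Lambda,\Lambda')$ be the integral defining $W$, taken with respect to $\mu_\Lambda\times\mu_{\Lambda'}$. It is symmetric in its arguments. Let $S'$ and $\beta_i'$ be the variables attached to $\Lambda'$. Expanding the kernel in powers of $(u^Tv)^2$ and applying (3) to $\mu_{\Lambda'}$ gives
$$W(\Lambda,\Lambda')=E\,\Phi_\Lambda(1-m^{-2}\beta_1',\dots,1-m^{-2}\beta_N').\tag{11}$$
Also, if $B_r$ has the beta distribution with parameters $1/2$ and $(r-1)/2$, $r>1$, then $EB_r^q=(1/2)_q/(r/2)_q$. Therefore
$$E(1-m^{-2}B_r)^{-1/2}=\sigma^2(r-2,m).\tag{12}$$
For independent uniform vectors on $\mathbb S^{k-1}$, $(u^Tv)^2$ is distributed as $B_k$. So a list with $k\ge2$ equal positive entries, and no other positive entries, has $W=\sigma^2(k-2,m)$. In particular, the formula $V_j=\lambda_jW(\Lambda_j)$ remains valid for $d=1$.

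**PROOF OF THEOREM 3.3.** The lower bound follows from Theorem 3.2(c). For the upper bound, consider the list $\Lambda_j$ and let $r=(\operatorname{tr}\Sigma+2\lambda_j)/\lambda_1$, so that $r>r(\Sigma)>1$. Since $\beta_i\le\beta_1$ for all $i$, (11) gives
$$W(\Lambda_j)\le E(1-m^{-2}\beta_1)^{-1/2}.$$
Let $S^*$ have density proportional to $s^{-1/2}(1+s\lambda_1)^{-r/2}$. Summing over the entries of $\Lambda_j$,
$$\sum_i\frac{\lambda_i}{1+s\lambda_i}\ge\frac{r\lambda_1}{1+s\lambda_1}.$$
By logarithmic differentiation, the ratio of the density of $S$ to that of $S^*$ is nonincreasing. So $S$ is stochastically smaller than $S^*$. Since $S^*\lambda_1/(1+S^*\lambda_1)$ is distributed as $B_r$, (12) yields
$$V_j/\lambda_j\le\sigma^2(r-2,m)\le\sigma^2(r(\Sigma)-2,m).$$

In the last assertion of the theorem, $r(\Sigma)>k$ for $\varepsilon<1$, so $V_d/\lambda_d\le\sigma^2(k-2,m)$. Lemma 5.3 and Fatou's lemma, applied to the power series of the kernel, give $\liminf V_d/\lambda_d\ge\sigma^2(k-2,m)$. For $k=1$ we use here that $\sigma^2(-1,m)=(1-m^{-2})^{-1/2}$. □

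It remains to compare two nonspherical lists.

**LEMMA 5.7.** *Let $\Lambda$ and $\Lambda'$ be lists of the same length $N$, each in nonincreasing order.*

(a) *If all entries are positive and $\lambda_i'/\lambda_{i+1}'\le\lambda_i/\lambda_{i+1}$ for all $i<N$, then $W(\Lambda')\le W(\Lambda)$.*

(b) *Suppose that $\Lambda$ has exactly $h$ positive entries, where $3\le h<N$. If $\lambda_i'\le\lambda_i$ for $i\le h$, $\lambda'_{h+1}>0$ and $\sum\lambda_i'\ge\sum\lambda_i$, then $W(\Lambda')<W(\Lambda)$.*

PROOF. Construct $S$ and $S'$ by applying their quantile functions to the same uniform variable. Suppose that, for some fixed $h$, almost surely
$$\beta_i'\le\beta_i\quad(i\le h),\qquad\beta_i'\ge\beta_i\quad(i>h).\tag{13}$$
We claim that $\Phi_{\Lambda'}(c)\le\Phi_\Lambda(c)$ whenever $0<c_1\le\dots\le c_N$. Both sides are homogeneous of degree $-1/2$ in $c$, so we may assume $c_h=1$. Then the $i$th factor in (4) is nondecreasing in $\beta_i$ for $i\le h$ and nonincreasing for $i>h$, which proves the claim. The arguments of $\Phi$ in (11) are positive and nondecreasing, so two applications of the claim give
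$$W(\Lambda',\Lambda')\le W(\Lambda,\Lambda')=W(\Lambda',\Lambda)\le W(\Lambda,\Lambda).\tag{14}$$
To verify (13), note that $\pi_{\Lambda'}/\pi_\Lambda$ is nonincreasing, and hence $S'\le S$, whenever
$$\sum_i\frac{\lambda_i'}{1+s\lambda_i'}\ge\sum_i\frac{\lambda_i}{1+s\lambda_i}\qquad\text{for all }s>0.\tag{15}$$

(a) Since $W$ is scale invariant, we can change one ratio at a time. So assume that $\lambda_i'=\lambda_i$ for $i\le h$ and $\lambda_i'=t\lambda_i$ for $i>h$, with $t\ge1$. Then $\Lambda'\ge\Lambda\ge\Lambda'/t$ entrywise, and $tS'$ has density $\pi_{\Lambda'/t}$. Applying (15) to both pairs gives $S'\le S\le tS'$, which implies (13).

(b) Fix $s$ and let $f(x)=x/(1+sx)$. This function is increasing and concave, with $f(0)=0$. With $a=f'(\lambda_h')>0$, we have
$$f(\lambda_i)-f(\lambda_i')\le a(\lambda_i-\lambda_i')\quad(i\le h),\qquad f(\lambda_i')\ge a\lambda_i'\quad(i>h).$$
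Hence $\sum f(\lambda_i')-\sum f(\lambda_i)\ge a(\sum\lambda_i'-\sum\lambda_i)\ge0$, which is (15). So $S'\le S$, and (13) follows because $\beta_i=0$ for $i>h$.

The last inequality in (14) uses the claim with $c_i=1-m^{-2}\beta_i$. Here $c_{h+1}>c_h$ and $\beta_{h+1}'>0=\beta_{h+1}$, so the claim holds strictly. Moreover $W(\Lambda)<\infty$, since $\mu_\Lambda$ has a bounded density on a great subsphere $\mathbb S^{h-1}$ and $\sigma^2(h-2,m)<\infty$. So that inequality is strict. □

**PROOF OF THEOREM 3.4.** We may assume that $\Sigma$ and $\Gamma$ are diagonal. Let $\gamma_1\ge\dots\ge\gamma_k$ be the eigenvalues of $\Gamma$, and put $h=p+2$. Fix $j\le p$. Let $\Lambda=(\ell_1,\dots,\ell_h)$ be the list $\Lambda_j$ formed from $\Sigma$, and let $\Lambda'$ be obtained by adjoining $\gamma_1,\dots,\gamma_k$ to it. Arrange both in nonincreasing order. By Proposition 5.4, $V_m(\Sigma)$ and $V_m(\Sigma\mid\Gamma)$ are diagonal, with $j$th entries $\lambda_jW(\Lambda)$ and $\lambda_jW(\Lambda')$, respectively.

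(a) Let $\Lambda^*$ have entries $\ell_i^*=\max(\ell_i,\gamma_1)$, $i\le h$. Its consecutive ratios are at most those of $\Lambda$, so $W(\Lambda^*)\le W(\Lambda)$ by Lemma 5.7(a).

For $i\le h$, the $i$th entry of $\Lambda'$ is at most $\ell_i^*$. Further, since $r(\Gamma)\ge h$, the sum of the entries of $\Lambda'$ is
$$\sum_i\ell_i+\operatorname{tr}\Gamma\ge\sum_i\ell_i+h\gamma_1\ge\sum_i\ell_i^* .$$
Pad $\Lambda^*$ with $k$ zeros, which does not change $W$. Lemma 5.7(b) now gives $W(\Lambda')<W(\Lambda^*)\le W(\Lambda)$.

(b) For $\Sigma=\varepsilon I_p$ we have $W(\Lambda)=\sigma^2(p,m)<\infty$, the value for the uniform distribution on $\mathbb S^{h-1}$. By Lemma 5.3, as $\varepsilon\to0$, $\mu_{\Lambda'}$ converges weakly to a measure $\nu$ carried by the $k$ noise coordinates. Since $k\le h$, we may regard $\nu$ as a measure on $\mathbb S^{h-1}$.

The matrix $M=\int uu^T\nu(du)$ has trace 1 and is not $I_h/h$. Indeed, it is singular if $k<h$. If $k=h$, the $\gamma_i$ are not all equal, and then neither are the diagonal entries of $M$, by (3).

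Each kernel $(u^Tv)^{2q}$ is nonnegative definite. By Fact 5.1(i) and (ii), its double integral under $\nu$ is at least its double integral under the uniform distribution. For $q=1$ the inequality is strict, because $\operatorname{tr}M^2>1/h$. Summing the power series and using Fatou's lemma, we obtain
$$\liminf_{\varepsilon\to0}W(\Lambda')\ge\iint\frac{\nu(du)\nu(dv)}{\{1-m^{-2}(u^Tv)^2\}^{1/2}}>\sigma^2(p,m).$$
This proves the first assertion. For the second, take $k=p+2$ and $\Gamma=\operatorname{diag}(1,\dots,1,1-\delta)$ with $\delta>0$ arbitrarily small. □
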